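# Exact measurement thresholds of zero-attracting adaptive filters in compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Gu and Mei reconstructed sparse signals with three constant-parameter recursions, $l_0$-LMS, $l_0$-EFWLMS and $l_0$-ZAP. They observed that these need fewer measurements than basis pursuit (BP), and asked how many are needed and how the parameters should be set. We study both questions for Gaussian measurements and weak zero attraction, with the recursions unchanged. When the sparsity $K$ is proportional to the length $N$, a suitable attractor moves the phase transition strictly past the Donoho–Tanner curve, for every ratio $K/N$ and every amplitude distribution. For Gaussian amplitudes and an explicit range of attractors, the new curve is found exactly. When $K/N\to0$, we find for every attractor the learning curve and the threshold at which it stalls. For all sufficiently narrow attractors this threshold equals that of Bayesian approximate message passing, although the recursions use no prior, no continuation and no Onsager correction. For Gaussian amplitudes it is about $0.428K\log(N/K)$, against $2K\log(N/K)$ for BP.

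## 1 Introduction

### 1.1 Overview of Compressive Sensing

Compressive sensing asks for a $K$-sparse vector $s\in\mathbb R^N$ from $M<N$ measurements
$$y=As+v .$$
We use the following model.

- The entries of $A$ are independent $\mathcal N(0,1/M)$ variables.
- The support $S$ of $s$ is any fixed set of size $K$. The entries on $S$ are independent copies of a variable $U$ with $\mathrm EU^2=1$ and $\mathrm P(U=0)=0$.
- The noise $v$ is white Gaussian with variance $\nu K/M$, where $\nu\ge0$ is fixed. Thus $1/\nu$ is the signal-to-noise ratio.

The objects $A,s,v$ are independent. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Z$ is a standard normal variable or vector. "Whp" means with probability tending to one as $N\to\infty$.

### 1.2 Signal Reconstruction Algorithms

Earlier results on the number of measurements concern three families of methods.

**Convex relaxation:** BP has a sharp phase transition, the Donoho–Tanner curve [2–5]. It does not depend on $U$, and it behaves like $M=2K\log(N/K)$ as $K/N\to0$. Khajehnejad et al. [6] proved that one reweighting step improves it strictly for a class of amplitude densities with enough mass near zero. They did not locate the improved transition.

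**Message passing:** Approximate message passing (AMP) with non-convex denoisers can pass this curve [7, 8]. For sublinear sparsity, Takeuchi [9] derived the state evolution of Bayesian AMP, which is the benchmark in that regime. AMP relies on an Onsager correction and on a denoiser retuned at each iteration. Its Bayesian version also uses the law of $U$.

**Non-convex descent:** Jin, Gu and Mei [1] fed the rows of $A$ cyclically to an adaptive filter with a zero attractor. Their analysis treats the reused rows as independent and gives no recovery condition. Convergence was later proved for the convex version of zero attraction projection (ZAP) [10], and for weakly convex penalties under a null space condition that already makes BP succeed [11]. General results on non-convex estimators [12] give the order $K\log N$ without a sharp constant. Phase diagrams for non-convex penalties have been computed by the replica method [13, 14]. We know of no published proof that the recursions of [1] have a better threshold than BP.

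### 1.3 Our Work

We prove that they do, and we compute the gain. Theorem 1 treats linear sparsity. Theorem 2 gives the learning curve and a steady-state formula when $K/N\to0$, with no independence assumption. Theorem 3 and Corollary 1 give the threshold in that regime and the attractors that minimize it.

Several ingredients are known. The weak convexity argument follows [11]. The use of Gordon's inequalities [15, 16] follows [3–5], and the passage from a recursion to a differential inclusion is standard [17]. Lemma 3 is a sharp-constant form of the Garnaev–Gluskin bound [18] and of the quotient property [19]. Related estimates appear in work on minimum $l_1$-norm interpolation [20]. The curve in Theorem 1 is the local stability limit, which is studied by the replica method in [13]. What is new is the control of the non-convex trajectory from its usual starting point, at sample sizes where BP fails.

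Section 2 reduces the three recursions to one flow. Section 3 states the results, Section 4 evaluates them, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 The Algorithms

### 2.1 Adaptive filtering framework

The zero attractor of [1] acts entrywise by
$$g(x)=-\alpha\,\mathrm{sgn}(x)(1-\alpha|x|)_+ ,$$
where $\alpha>0$ is fixed. The signals in [1] have unit norm, so the parameter $\alpha$ there corresponds to $\sqrt K$ times ours.

Let $a_k$ be the rows of $A$, with indices read modulo $M$. Starting from $w_0=0$, the $l_0$-EFWLMS recursion with window $Q$ and forgetting factor $\beta\in(0,1]$ is
$$w_{n+1}=w_n+\mu\sum_{j=0}^{Q-1}\beta^j(y_{n-j}-a_{n-j}w_n)a_{n-j}^{\rm T}+\kappa g(w_n).\tag{1}$$
The case $Q=1$ is $l_0$-LMS. We allow any step size with
$$0<\mu\max_k\|a_k\|^2\sum_{j<Q}\beta^j<2 .\tag{2}$$
For $Q=1$ this holds whp if $0<\mu\le(2-\varepsilon)M/N$, which is the range proposed in [1] to leading order.

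Let $P$ be the orthogonal projector onto $\ker A$. The $l_0$-ZAP recursion is
$$w_0=A^+y,\qquad w_{n+1}=w_n+\kappa Pg(w_n).\tag{3}$$

With constant $\kappa$ the iterates chatter, so we consider weak attraction. For given data, an algorithm **recovers** $s$ if
$$\lim_{\kappa\to0}\limsup_{n\to\infty}\|w_n-s\|=0 .$$
It **fails** if the lower limit of this quantity as $\kappa\to0$ is positive. Every statement below applies to all three algorithms.

### 2.2 A common flow

Put $\phi(x)=\int_0^{|x|}(1-\alpha u)_+\,du$ and $J(w)=\sum_i\phi(w_i)$. This is the minimax concave penalty [21]. Let $\partial\phi(0)=[-1,1]$, let $\partial\phi(x)=\{\phi'(x)\}$ otherwise, and define $\partial J$ entrywise. Then $-g(w)/\alpha\in\partial J(w)$.

Since $J+\frac\alpha2\|\cdot\|^2$ is convex, all $\xi\in\partial J(w)$ and $\xi'\in\partial J(w')$ satisfy
$$\langle\xi,w-w'\rangle\ge J(w)-J(w')-\tfrac\alpha2\|w-w'\|^2,\tag{4}$$
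$$\langle\xi-\xi',w-w'\rangle\ge-\alpha\|w-w'\|^2.\tag{5}$$

On the solution space $\mathcal F=\{w:Aw=y\}$ consider
$$\dot W\in-P\,\partial J(W).$$
This is a Lipschitz perturbation of a convex gradient flow. By [22], each starting point $w$ has a unique Lipschitz trajectory $\Phi_t(w)$, and $\frac d{dt}J(W)=-\|\dot W\|^2$ almost everywhere. By (5), the map $\Phi_t$ is $e^{\alpha t}$-Lipschitz. A point $w$ is an equilibrium exactly when $0\in P\,\partial J(w)$. Write
$$W(t)=\Phi_t(A^+y),\qquad\tau=\kappa\alpha,\qquad\tilde w_n=A^+y+Pw_n .$$

**Lemma 1.** *Fix $A$ of full row rank, $y$, and parameters satisfying (2). There are constants $q<1$, $C$ and, for each $T$, $C_T$, such that for all $\tau\le1$, $n\ge0$ and $0\le j\le T/\tau$,*
$$\|w_n-\tilde w_n\|\le q^{\lfloor n/M\rfloor}\|A^+y\|+C\tau,\qquad\|\tilde w_{n+j}-\Phi_{j\tau}(\tilde w_n)\|\le C_T\sqrt\tau .$$

The next lemma passes from bounded times to all times. In (a) and (b) we assume $y=As$.

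**Lemma 2.**

*(a) Let $b,r>0$. Suppose $\langle\xi,w-s\rangle\ge b\|w-s\|$ for all $w\in\mathcal F$ with $\|w-s\|\le r$ and all $\xi\in\partial J(w)$. If $\|W(T)-s\|<r$, then $W(T+r/b)=s$ and the algorithms recover $s$.*

*(b) If $s$ is not an equilibrium, the algorithms fail.*

*(c) Let $O$ be a bounded, relatively open subset of $\mathcal F$. Suppose $W(T)\in O$ and $J(W(T))<b\le\inf_{\partial O}J$. Then, for small $\kappa$, every $\tilde w_n$ with $n\tau\ge T$ lies in $O\cap\{J<b\}$.*

Both lemmas are proved in Appendix A.

### 2.3 Discussion

The following informal picture lies behind Theorems 2 and 3. Let $v=0$ and $M\approx2cK\log(N/K)$, and let $x$ be the part of $w\in\mathcal F$ on $S$. The columns outside $S$ must reproduce the residual $A_S(s_S-x)$. Doing so with many tiny coefficients costs about $\sqrt{cK}\|x-s_S\|$ in $l_1$ norm. The flow therefore sees the cost
$$J(x)+\sqrt{cK}\,\|x-s_S\|,$$
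which has the square-root form of scaled sparse regression [23].

The gradient of the second term is $(x-s_S)/\lambda$, where $\lambda=\|x-s_S\|/\sqrt{cK}$. A coefficient leaves zero once its amplitude exceeds $\lambda$. This lowers the error, hence $\lambda$, and releases further coefficients. So the constraint $Aw=y$ supplies a decreasing threshold, although every parameter is constant.

When $\alpha\lambda>1$, convexity no longer keeps the off-support coefficients small. For this reason we follow the trajectory and make no attempt to exclude spurious minima. The off-support energy starts at $o(K)$ and grows at most exponentially, while the signal is found in bounded time.

## 3 Convergence Analysis

Throughout, let
$$m=m(\alpha)=\mathrm E(1-\alpha|U|)_+^2 .$$

### 3.1 Linear sparsity

For $\rho\in(0,1)$ and $m>0$ define
$$\delta_\alpha(\rho)=\min_{\theta\ge0}\Big\{\rho(1+m\theta^2)+(1-\rho)\,\mathrm E(|Z|-\theta)_+^2\Big\},\tag{6}$$
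and let $\theta_\alpha>0$ be the minimizer. The curve $\delta_0$, for which $m=1$, is the phase transition of BP [2–5].

**Theorem 1.** *Let $\nu=0$, $m>0$, $K/N\to\rho\in(0,1)$ and $M/N\to\delta\in(0,1)$.*

*(a) If $\delta<\delta_\alpha(\rho)$, the algorithms fail whp.*

*(b) For every $\rho$ and every law of $U$ there is a function $\varepsilon(\alpha)=o(\alpha)$, as $\alpha\to0$, such that the algorithms recover $s$ whp when $\delta>\delta_\alpha(\rho)+\varepsilon(\alpha)$. Moreover,*
$$\delta_\alpha(\rho)=\delta_0(\rho)-2\alpha\rho\,\theta_0^2\,\mathrm E|U|+o(\alpha).\tag{7}$$

*(c) Suppose $\mathrm P(|U|\le x)\ge px$ for $0\le x\le1$, and let $\alpha\le p/15$. Then the algorithms recover $s$ whp for every $\delta>\delta_\alpha(\rho)$.*

The proof is in Appendix B. By (b), a small fixed $\alpha$ beats BP at any given sparsity ratio and for any amplitude law, including $U=\pm1$. By (a) and (c), formula (6) is the exact phase transition when $\alpha\le p/15$. For Gaussian amplitudes one may take $p=0.68$.

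### 3.2 Vanishing sparsity ratio

Now let $\alpha>0$ be arbitrary, and assume
$$K\to\infty,\qquad L=\log(N/K)\to\infty,\qquad\frac M{2KL}\to c\in(0,\infty).\tag{8}$$
No condition is placed on how fast $K/N$ tends to zero.

For $u\ge0$ define $X(t,u)$ and $\lambda(t)>0$ by $X(0,u)=0$ and
$$\partial_tX=\Big[\frac{u-X}{\lambda(t)}-(1-\alpha X)_+\Big]_+,\qquad c\lambda(t)^2=\nu+\mathrm E\big(|U|-X(t,|U|)\big)^2 .\tag{9}$$
Let $[0,T_*)$ be the maximal interval of existence. Let $x(t)$ have entries $\mathrm{sgn}(s_i)X(t,|s_i|)$ on $S$, extended by zero where needed.

Define the odd function $\eta_\lambda$ by
$$\eta_\lambda(u)=\begin{cases}0,&0\le u\le\lambda,\\(u-\lambda)/(1-\alpha\lambda),&\lambda<u<1/\alpha,\\u,&\text{for all other }u>0.\end{cases}$$
This is firm thresholding if $\alpha\lambda<1$ and hard thresholding otherwise. Put
$$R(\lambda)=\mathrm E(U-\eta_\lambda(U))^2,\qquad\lambda_*=\sup\{\lambda>0:c\lambda^2\le\nu+R(\lambda)\},$$
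with $\sup\emptyset=0$.

**Theorem 2.** *Assume (8), and let $\varepsilon>0$.*

*(a) For every $T<T_*$, whp*
$$\limsup_{\kappa\to0}\ \max_{n\le T/\tau}\|w_n-x(n\tau)\|^2\le\varepsilon K .$$
*As $t\uparrow T_*$, the function $\lambda(t)$ decreases to $\lambda_*$. If $\lambda_*>0$, then $T_*=\infty$.*

*(b) Suppose $0<\lambda_*<1/\alpha$, and $c\lambda^2<\nu+R(\lambda)$ on an open interval with right endpoint $\lambda_*$. Then whp*
$$\limsup_{\kappa\to0}\limsup_{n\to\infty}\|w_n-\eta_{\lambda_*}(s)\|^2\le\varepsilon K .$$

The proof is in Appendix C. The normalized square deviation $\|w_n-s\|^2/K$ thus follows the deterministic curve $c\lambda(n\kappa\alpha)^2-\nu$. Under (b) its steady-state value is $R(\lambda_*)$.

Now define
$$\Gamma_\alpha=\sup_{\lambda>0}\frac{R(\lambda)}{\lambda^2},\qquad\gamma=\sup_{\lambda>0}\frac{\mathrm E[U^2\mathbf 1\{|U|\le\lambda\}]}{\lambda^2}.$$

**Theorem 3.** *Assume (8) and $\nu=0$.*

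*(a) If $c>\Gamma_\alpha$, the algorithms recover $s$ whp. The flow reaches $s$ by a time depending only on $c$, $\alpha$ and the law of $U$.*

*(b) If $c<\Gamma_\alpha$, then $\lambda_*>0$. For every $T$, whp, all sufficiently small $\kappa$ give $\|w_n-s\|^2\ge c\lambda_*^2K/2$ for all $n\le T/\tau$.*

*(c) Even with unlimited iterations, the algorithms fail whp for every $c<m$ and for almost every $c\in(\gamma,\Gamma_\alpha)$.*

**Corollary 1.** *For every amplitude law,*
$$\gamma\le\Gamma_\alpha\le\max\{\gamma,\mathrm P(|U|<1/\alpha)\}\le1 .$$
*In particular, $\Gamma_\alpha=\gamma$ for all sufficiently large $\alpha$. If $|U|$ has a nonincreasing density on $(0,\infty)$, then*
$$\Gamma_\alpha=\max\{m(\alpha),\gamma\}.\tag{10}$$

Both are proved in Appendix D.

In our notation, and up to the treatment of atoms, the state evolution of Bayesian AMP in [9] is
$$c\lambda_{k+1}^2=\nu+\mathrm E[U^2\mathbf 1\{|U|\le\lambda_k\}].$$
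Its noiseless threshold is $c=\gamma$. The recursions therefore attain the Bayesian AMP threshold with one finite, constant $\alpha$. Our proofs do not use [9].

### 3.3 Some Comments

**Comment 1:** The parameters have separate roles. The width $1/\alpha$ of the attractor fixes the number of measurements. The strength $\kappa$ fixes the time scale and the residual error. Within (2), the values of $\mu$, $Q$ and $\beta$ do not affect the threshold. This is consistent with the similar recovery curves reported for the three methods in [1].

**Comment 2:** The parameter $\kappa$ need not be extremely small. For $l_0$-ZAP, Appendix A gives $C_T=O(\sqrt N)$ at fixed $\alpha$ and $T$. In the recovery statements above, relative error $\varepsilon$ is therefore reached with $\kappa$ of order $\varepsilon^2K/N$, after $O(N/(K\varepsilon^2))$ iterations.

## 4 Numerical Results

The values below are evaluations of our formulas. No simulations were run. For the three continuous laws, let $\alpha_*$ solve $m(\alpha_*)=\gamma$. By (10), the choices that minimize $\Gamma_\alpha$ are exactly $\alpha\ge\alpha_*$.

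| Law of $U$ | $\alpha_*$ | $M/(K\log(N/K))$ at threshold | Saving over BP |
|---|---|---|---|
| $\pm1$ | any $\alpha$ | 2 | 1 |
| Uniform | 0.58 | 0.667 | 3 |
| Gaussian | 1.20 | 0.428 | 4.67 |
| Laplace | 2.41 | 0.340 | 5.88 |

For Gaussian amplitudes, $\alpha=0.25,\ 0.5,\ 1$ give the constants $1.33,\ 0.90,\ 0.51$. For $\alpha\le\alpha_*$ we have $\Gamma_\alpha=m$, so Theorem 3(a) and (c) make the threshold sharp with no limit on the running time.

The choice $\alpha=10$ in [1], with $K=50$ and unit-norm Gaussian signals, corresponds to $\alpha\approx1.41$ here, just inside the optimal range. The error terms under (8) decay only logarithmically in $N/K$, so the table does not predict the size of the gain at $N=1000$.

## 5 Conclusion

With constant parameters and recycled rows, the zero-attracting recursions pass the phase transition of BP. As $K/N\to0$ they reach the threshold of Bayesian AMP, because the measurement constraint generates its own continuation schedule.

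Two cases are not settled. At linear sparsity and large $\alpha$, we have the lower bound (6) but not the exact transition. Under (8) with $m\le c\le\gamma$ and $c<\Gamma_\alpha$, we prove that the flow stalls on every bounded time interval, but we do not exclude a later escape.

## Appendix A: Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\xi_n=-g(w_n)/\alpha$, so $\|\xi_n\|\le\sqrt N$. The correction term in (1) lies in the row space of $A$. Hence all three algorithms satisfy
$$\tilde w_0=A^+y,\qquad\tilde w_{n+1}=\tilde w_n-\tau P\xi_n .$$

Let $d_n=w_n-\tilde w_n$, which lies in the row space. For (3), $d_n=0$. For (1),
$$d_{n+1}=(I-B_n)d_n-\tau(I-P)\xi_n,\qquad B_n=\mu\sum_{j<Q}\beta^ja_{n-j}^{\rm T}a_{n-j}.$$
By (2), $0\preceq B_n\prec2I$. Thus $\|(I-B_n)d\|\le\|d\|$, with equality only if $B_nd=0$. A vector that keeps its norm for a whole period is therefore orthogonal to every row. So the product over a period has norm $q<1$ on the row space, which gives the first bound.

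Next interpolate $\tilde w_n,\tilde w_{n+1},\dots$ linearly, with time step $\tau$, to obtain $\tilde w(t)$. Put $e(t)=\tilde w(t)-\Phi_t(\tilde w_n)\in\ker A$. For $j\tau\le t<(j+1)\tau$ let $\Delta(t)=\|w_{n+j}-\tilde w(t)\|$. If $\xi$ is the subgradient driving the flow, (5) gives
$$\tfrac12\tfrac d{dt}\|e\|^2=-\langle e,\xi_{n+j}-\xi\rangle\le2\alpha\|e\|^2+2\alpha\Delta^2+2\sqrt N\Delta .$$
By the first bound, $\Delta$ is bounded and $\int_0^T\Delta\,dt=O(\tau)$, uniformly in $n$. Gronwall's inequality gives the second bound. For (3) we have $\Delta\le\tau\sqrt N$, so $C_T=O(\sqrt N)$. ∎

**Proof of Lemma 2.** (a) In the ball, the distance to $s$ decreases at speed at least $b$ until it vanishes, and then stays zero. So $\Phi_t$ maps the ball to $s$ for $t\ge r/b$. For small $\tau$, Lemma 1 puts $\tilde w_{\lceil T/\tau\rceil}$ in the ball. Restart Lemma 1 every $\lceil r/(b\tau)\rceil$ steps, with horizon $2r/b+2$. By induction, $\limsup_n\|w_n-s\|=O(\sqrt\tau)$.

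(b) The energy identity gives $\Phi_1(s)\ne s$. If $\limsup_n\|w_n-s\|\le\varepsilon$, then Lemma 1 implies $\|\Phi_1(s)-s\|\le(1+e^\alpha)\varepsilon+O(\sqrt\tau)$. Hence $\varepsilon$ stays bounded away from zero as $\tau\to0$.

(c) The hyperplanes $w_i\in\{0,\pm1/\alpha\}$ divide $\mathcal F$ into finitely many relatively open cells, and $J$ is quadratic on each. An equilibrium in a cell is a critical point of that quadratic on the affine hull of the cell. A quadratic has at most one critical value, so $J$ takes finitely many values on equilibria.

Choose $b'\in(J(W(T)),b)$ different from these values. The compact set $\mathcal C=\{w\in\overline O:J(w)\le b'\}$ lies in $O$ and is invariant under the flow. By the energy identity, $\Phi_1(\mathcal C)$ is a compact subset of the open set $O\cap\{J<b'\}$.

For small $\tau$, Lemma 1 gives $\tilde w_{\lceil T/\tau\rceil}\in\mathcal C$. Whenever $\tilde w_n\in\mathcal C$, the next $\lceil1/\tau\rceil$ iterates are within $O(\sqrt\tau)$ of $\mathcal C$, hence in $O\cap\{J<b\}$. The last of them is within $O(\sqrt\tau)$ of $\Phi_1(\mathcal C)$, hence in $\mathcal C$. Induction finishes the proof. ∎

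## Appendix B: Proof of Theorem 1

Write $\omega(\Omega)=\mathrm E\sup_{h\in\Omega}\langle Z,h\rangle$. Let $G$ be a standard Gaussian matrix with $M$ rows. We use two standard consequences of Gordon's comparison inequalities and Gaussian concentration [4, 15, 16].

- **(G1)** If $\Omega$ is a set of unit vectors with $\omega(\Omega)<\sqrt{M-1}$, then $\ker G$ misses $\Omega$ with probability at least $1-\exp[-(\sqrt{M-1}-\omega(\Omega))^2/2]$.
- **(G2)** Let $\Omega$ be compact, convex and contained in the centered ball of radius $r$, with $\omega(\Omega)>2r\sqrt M$. Then $G\Omega$ contains the centered ball of radius $\omega(\Omega)-2r\sqrt M$ with probability at least $1-e^{-M/2}$.

**Part (a).** Since $m>0$, whp $0\notin\partial J(s)$. Let $\mathcal K$ be the closed convex cone generated by $\partial J(s)$. The convex functions $\theta\mapsto N^{-1}\mathrm{dist}^2(Z,\theta\,\partial J(s))$ converge pointwise in probability to the coercive function in (6). So their minima converge, and $N^{-1}\mathrm{dist}^2(Z,\mathcal K)\to\delta_\alpha$.

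Conditionally on $s$, the unit vectors of $\mathcal K$ thus have squared width at most
$$N-\mathrm E\,\mathrm{dist}^2(Z,\mathcal K)\le N(1-\delta_\alpha+o(1)).$$
The row space of $A$ is distributed as the kernel of a Gaussian matrix with $N-M$ rows. If $\delta<\delta_\alpha$, (G1) shows that whp it misses $\partial J(s)$. Then $s$ is not an equilibrium, and Lemma 2(b) applies.

**A sufficient condition.** Let $U_\rho$ equal $U$ with probability $\rho$ and zero otherwise. With $\theta=\theta_\alpha$, define
$$q_\sigma(x,u)=\max_{\xi\in\partial\phi(x+\sigma u)}\xi u,\qquad D(\sigma)=\mathrm E\sup_u\{2Zu-u^2-2\theta q_\sigma(U_\rho,u)\}.$$
The supremum lies between $0$ and $(|Z|+\theta)^2$. We claim that the algorithms recover $s$ whp if
$$\sup\{D(\sigma):0\le\sigma\le\sqrt{\rho/\delta}\}<\delta.\tag{11}$$

Choose $\varepsilon>0$ so that the left side of (11) plus $2\theta\varepsilon$ is below $\delta$. Fix $\sigma$. If $u\in\mathbb R^N$ satisfies $\|u\|^2=\delta N$ and $\sum_iq_\sigma(s_i,u_i)\le\varepsilon N$, then
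$$2\langle Z,u\rangle\le\delta N+2\theta\varepsilon N+\sum_i\sup_{u'}\{2Z_iu'-u'^2-2\theta q_\sigma(s_i,u')\}.$$
By the law of large numbers, the normalized set of such $u$ has width at most
$$\sqrt N\,\frac{\delta+2\theta\varepsilon+D(\sigma)+o(1)}{2\sqrt\delta}.$$
This is smaller than $\sqrt M$ by a constant factor. By (G1), whp no such $u$ lies in $\ker A$.

Apply this at the finitely many multiples of $\varepsilon/(2\alpha)$ in $[0,\sqrt{\rho/\delta}]$. Take $h\in\ker A$ with $0<\|h\|\le\sqrt{\rho N}$, and write $h=\sigma'u$ with $\sigma'>0$ and $\|u\|^2=\delta N$. Let $\sigma$ be the largest grid point strictly below $\sigma'$. For $\xi\in\partial J(s+h)$, (5) gives
$$\langle\xi,u\rangle\ge\sum_iq_\sigma(s_i,u_i)-\alpha(\sigma'-\sigma)\delta N\ge\varepsilon N/2 .$$
Therefore $\langle\xi,h\rangle\ge\frac\varepsilon2\sqrt N\|h\|$. Also $\|W(0)-s\|^2=\|Ps\|^2=(1-\delta+o(1))\rho N$. Lemma 2(a), with $T=0$ and $r=\sqrt{\rho N}$, proves the claim.

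**An estimate of $D$.** We have $D(0)=\delta_\alpha$. Let $\sigma>0$ and suppose that $\zeta=1-2\alpha\theta\sigma>0$. The function $\phi'$ jumps up by 2 at zero and has slope at least $-\alpha$ elsewhere. Hence, for $x>0$,
$$q_\sigma(0,u)\ge|u|-\alpha\sigma u^2,\qquad q_\sigma(x,u)\ge\phi'(x)u-\alpha\sigma u^2+2|u|\mathbf 1\{\sigma u<-x\}.$$

A zero entry therefore contributes at most $(|Z|-\theta)_+^2/\zeta$ to $D(\sigma)$. For a nonzero entry, symmetry lets us take $x=|U|$ and replace $Z$ by $-Z$. Substitute $u=-u'/\zeta$ and put $Y=Z+\theta\phi'(x)$. The contribution is at most $(Y^2-\ell)/\zeta$, where
$$\ell=\inf_{u'}\big\{(u'-Y)^2+4\theta u'\mathbf 1\{u'>\zeta x/\sigma\}\big\}\ge0 .$$
Since $\mathrm EY^2=1+m\theta^2$, we obtain
$$D(\sigma)\le\frac{\delta_\alpha-\rho\,\mathrm E\ell}{1-2\alpha\theta\sigma}.\tag{12}$$

For any $e\in[0,2\theta]$, the inequality $(u'-Y)^2\ge2e(Y-u')-e^2$ gives $\ell\ge2e(Y-\zeta x/\sigma)-e^2$. Using $\phi'(x)\ge1-\alpha x$, we get
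$$\ell\ge2e(\theta+Z-x/\sigma)-e^2 .\tag{13}$$

**Part (b).** As $\alpha\to0$, $m=1-2\alpha\mathrm E|U|+o(\alpha)$ and $\theta_\alpha\to\theta_0>0$. The envelope theorem gives (7).

If $\delta>\delta_\alpha$, then $\delta>\rho$, so only $\sigma\le1$ matters in (11). Fix $\sigma_1\in(0,1)$. For $\sigma\ge\sigma_1$, (13) with $e\in\{0,\theta\}$ gives
$$\mathrm E\ell\ge\theta\,\mathrm E(\theta+2Z-2|U|/\sigma_1)_+ .$$
This stays bounded away from zero as $\alpha\to0$. So for small $\alpha$, (12) gives $D\le\delta_\alpha$ on $[\sigma_1,1]$. On $[0,\sigma_1]$ it gives $D\le\delta_\alpha/(1-2\alpha\theta\sigma_1)$. As $\sigma_1$ is arbitrary, $\sup_{[0,1]}D\le\delta_\alpha+o(\alpha)$. Now apply (11).

**Part (c).** The minimizer in (6) satisfies $\rho m\theta=(1-\rho)\mathrm E(|Z|-\theta)_+$. The mean excess of $|Z|$ over any nonnegative level is at most $\mathrm E|Z|<1$. Integrating this bound over levels above $\theta$ gives $\mathrm E(|Z|-\theta)_+^2\le2\mathrm E(|Z|-\theta)_+$. Hence
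$$m\theta^2\le\delta_\alpha/\rho\le(1+\theta)^2 .$$

Let $\delta>\delta_\alpha$ and $0<\sigma\le\sqrt{\rho/\delta}$. Then $\theta\sigma\le m^{-1/2}\le(1-\alpha)^{-1}$. Since $\alpha\le1/15$, we have $\zeta>0$. With $r=\min\{1,\sigma(1+\theta)\}$ we also have
$$\sigma\delta_\alpha/\rho\le r(1+\theta).\tag{14}$$

Put $z=x/(\sigma(1+\theta))$. When $z\le1$, take $e=\theta(1-z)\mathbf 1\{Z>z\}$ in (13). Averaging over $Z$ gives
$$\mathrm E_Z\ell\ge k(z):=\theta^2(1-z)_+^2\,\mathrm P(Z>z)+2\theta(1-z)_+\,\mathrm E(Z-z)_+ ,$$
which is trivially true for $z>1$ as well. The function $k$ is nonincreasing. The bounds $\mathrm P(Z>z)\ge0.5-0.4z$ and $\mathrm E(Z-z)_+\ge0.39-0.5z$ give
$$\int_0^1k\ge\tfrac2{15}\theta^2+0.22\,\theta\ge\tfrac2{15}\theta(1+\theta).$$

The assumption on $U$, together with (14), now yields
$$\mathrm E\ell\ge\mathrm Ek(|U|/r)\ge pr\int_0^1k\ge\tfrac{2p}{15}\,\theta\sigma\delta_\alpha/\rho\ge2\alpha\theta\sigma\delta_\alpha/\rho .$$
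By (12), $D(\sigma)\le\delta_\alpha<\delta$. So (11) holds. ∎

## Appendix C: Proof of Theorem 2

Write vectors as $(x,z)$, with $x$ on $S$ and $z$ on its complement. Put
$$\varrho(x)=(\|x-s_S\|^2+\nu K)^{1/2}.$$
All $o(\cdot)$ and $O(\cdot)$ bounds below hold whp.

**Lemma 3.** *Under (8), the following hold whp, uniformly in the vectors concerned.*

*(a) Every $w=(x,z)\in\mathcal F$ satisfies $\|z\|_1\ge(1-o(1))\sqrt{cK}\,(\|w-s\|^2+\nu K)^{1/2}$.*

*(b) Every $x\in\mathbb R^S$ has an extension $(x,z')\in\mathcal F$ with $\|z'\|_1\le(1+o(1))\sqrt{cK}\,\varrho(x)$ and $\|z'\|=O(\varrho(x)/L)$.*

*(c) $\|A^+y\|^2=o(K)$ and $J(A^+y)=O(K\sqrt L)$.*

**Proof.** Write $v=\sqrt{\nu K}\,\bar a$, where $\bar a$ is one more independent Gaussian column.

(a) The vector $(x-s_S,-\sqrt{\nu K},z)$ lies in the kernel of $[A_S,\bar a,A_{S^c}]$. For a unit vector $h=(h',z)$ with $h'\in\mathbb R^{K+1}$, and the matching split $Z=(Z',Z'')$,
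$$\langle Z,h\rangle\le\|Z'\|+\sqrt{2L}\,\|z\|_1+\|(|Z''|-\sqrt{2L})_+\|.$$
In one dimension, $\mathrm E(|Z|-\theta)_+^2\le e^{-\theta^2/2}$. So the unit vectors with $\|z\|_1\le(1-\varepsilon)\sqrt{cK}$ have width at most
$$3\sqrt K+(1-\varepsilon)\sqrt{2cKL}=(1-\varepsilon+o(1))\sqrt M .$$
Apply (G1), for every fixed $\varepsilon\in(0,1)$.

(b) Let $k=\lceil KL^2\rceil$ and
$$\Omega=\{z:\|z\|_1\le\sqrt{cK},\ \|z\|_\infty\le\sqrt{cK}/k\}.$$
Its Euclidean radius is at most $\sqrt c/L$. For fixed $\varepsilon\in(0,1)$, the number of coordinates with $|Z_i|\ge(1-\varepsilon)\sqrt{2L}$ is binomial, with mean eventually at least $Ke^{\varepsilon L}$. Whp it exceeds $k$. Hence $\omega(\Omega)\ge(1-o(1))\sqrt M$.

By (G2), $A_{S^c}\Omega$ contains the centered ball of radius $1-o(1)$. Since $K=o(M)$, the matrix $[A_S,\bar a]$ has norm $1+o(1)$. Thus $\|y-A_Sx\|\le(1+o(1))\varrho(x)$ for all $x$, and scaling gives $z'$.

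(c) Since $M=o(N)$, the least singular value of $A$ is $(1+o(1))\sqrt{N/M}$. Also $\|y\|=O(\sqrt K)$. So $\|A^+y\|^2=O(KM/N)$, and $J(A^+y)\le\sqrt N\|A^+y\|=O(\sqrt{KM})$. ∎

**The scalar system.** While $\lambda>0$, (9) is a locally Lipschitz equation in $L^2$ of the law of $|U|$. Given $\lambda(\cdot)$, it is a Lipschitz scalar equation for each $u$. The solution has $X$ nondecreasing, $0\le X\le u$, and $\lambda$ nonincreasing. It continues as long as $\lambda$ stays positive.

While the bracket in (9) is negative, $X$ is constant and the bracket is nondecreasing. So once the bracket is nonnegative, it stays nonnegative. When it is negative, $X=0$ and $u/\lambda\in\partial\phi(0)$. In both cases, on $S$,
$$\dot x=(s_S-x)/\lambda-\xi',\qquad\xi'\in\partial J(x).\tag{15}$$

For fixed $\lambda$, the number $\eta_\lambda(u)$ is the least $X\ge0$ at which the velocity in (9) vanishes. The velocity there also vanishes for every larger $\lambda$. Hence $X(t,u)\le\eta_{\lambda(t)}(u)$, and
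$$c\lambda(t)^2\ge\nu+R(\lambda(t)),$$
with equality only at an equilibrium of (9).

Suppose $c\lambda_1^2\le\nu+R(\lambda_1)$ with $\lambda_1>0$. Then $\lambda_1\le\lambda(0)$, because $R\le1$. If $\lambda(t)$ reaches $\lambda_1$, the system is at equilibrium. So the limit $\lambda_\infty$ of $\lambda(t)$ is at least $\lambda_*$.

If $\lambda_\infty>0$, then $T_*=\infty$ and the limiting velocity vanishes. Thus $X(t,u)\to\eta_{\lambda_\infty}(u)$ and $c\lambda_\infty^2=\nu+R(\lambda_\infty)$, so $\lambda_\infty\le\lambda_*$. We conclude that $\lambda_\infty=\lambda_*$ in all cases. When $\lambda_*>0$,
$$X(t,|U|)\to\eta_{\lambda_*}(|U|)\ \text{ in }L^2,\qquad c\lambda_*^2=\nu+R(\lambda_*).\tag{16}$$

**Part (a).** Fix $T<T_*$. The law of large numbers and monotonicity in $t$ give, uniformly on $[0,T]$,
$$\varrho(x(t))=(1+o(1))\sqrt{cK}\,\lambda(t).\tag{17}$$

Write $W=(W_S,z)$, $\dot W=-P\xi$ and $d=W-(x,0)$. At a time of differentiability, let $(x,z')$ be the extension from Lemma 3(b). Since $W-(x,z')\in\ker A$, (15) gives
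$$\begin{aligned}\tfrac12\tfrac d{dt}\|d\|^2={}&-\langle W_S-x,\xi_S-\xi'\rangle-\langle z-z',\xi_{S^c}\rangle\\&+\lambda^{-1}\langle W_S-x,x-s_S\rangle+\langle z',\dot W_{S^c}\rangle .\end{aligned}$$

Use (5) in the first term and convexity of $\varrho$ in the third. In the second, use $\langle z,\xi_{S^c}\rangle\ge\|z\|_1-\alpha\|z\|^2$ and $\|\xi\|_\infty\le1$. This gives
$$\tfrac12\tfrac d{dt}\|d\|^2\le\alpha\|d\|^2+\Big[\|z'\|_1-\|z\|_1+\frac{\varrho(x)}\lambda\big(\varrho(W_S)-\varrho(x)\big)\Big]+\|z'\|\|\dot W\|.$$

By Lemma 3(a), $\|z\|_1\ge(1-o(1))\sqrt{cK}\varrho(W_S)$. Together with Lemma 3(b) and (17), this cancels the leading terms in the bracket. The bracket is at most
$$o(\sqrt K)\big(\varrho(W_S)+\varrho(x)\big)\le o(K)+\|d\|^2 .$$

The energy identity and Lemma 3(c) give
$$\int_0^T\|\dot W\|\,dt\le\sqrt{TJ(W(0))}=O(\sqrt K L^{1/4}).$$
As $\|z'\|=O(\sqrt K/L)$, the last term contributes $o(K)$ after integration. Finally, $\|d(0)\|^2=o(K)$. Gronwall's inequality yields
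$$\sup_{t\le T}\|W(t)-x(t)\|^2=o(K).\tag{18}$$
Lemma 1 and Lemma 3(c) transfer (18) to the iterates.

**Part (b).** For $0<\lambda<1/\alpha$ define
$$V(\lambda)=\frac{c\lambda}2+\frac\nu{2\lambda}+\mathrm E\min_x\Big\{\phi(x)+\frac{(x-U)^2}{2\lambda}\Big\}.$$
The inner function is $(1/\lambda-\alpha)$-strongly convex, with minimizer $\eta_\lambda(U)$. Hence
$$V'(\lambda)=\frac{c\lambda^2-\nu-R(\lambda)}{2\lambda^2}.$$
By the hypothesis and the definition of $\lambda_*$, this derivative changes sign from negative to positive at $\lambda_*$. For small $\varepsilon'>0$, the point $\lambda_*$ is therefore the unique minimizer of $V$ on $I=[\lambda_*-\varepsilon',\lambda_*+\varepsilon']\subset(0,1/\alpha)$.

For $w=(x,z)\in\mathcal F$ define $\Lambda\ge0$ by $cK\Lambda^2=\|w-s\|^2+\nu K$. If $\Lambda\in I$, Lemma 3(a) reads
$$\|z\|_1\ge\frac{cK\Lambda}2+\frac{\|x-s_S\|^2+\|z\|^2+\nu K}{2\Lambda}-o(K).$$
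Combine this with $J(z)\ge\|z\|_1-\frac\alpha2\|z\|^2$ and with strong convexity on $S$. The law of large numbers is uniform on $I$ by monotonicity. We obtain
$$J(w)\ge KV(\Lambda)+\tfrac12(\Lambda^{-1}-\alpha)\|w-\eta_\Lambda(s)\|^2-o(K).\tag{19}$$

Let $w^*$ be the extension of $\eta_{\lambda_*}(s_S)$ from Lemma 3(b). By (16), $J(w^*)\le KV(\lambda_*)+o(K)$. By (4),
$$\tfrac12\tfrac d{dt}\|W-w^*\|^2\le J(w^*)-J(W)+\tfrac\alpha2\|W-w^*\|^2 .$$
Integrate over $[T-1,T]$ and use that $J(W)$ is nonincreasing:
$$J(W(T))\le J(w^*)+\tfrac{1+\alpha}2\sup_{T-1\le t\le T}\|W(t)-w^*\|^2 .$$
By (16) and (18), the supremum is an arbitrarily small multiple of $K$ once $T$ is a large enough constant.

Take $O=\{w\in\mathcal F:|\Lambda-\lambda_*|<\varepsilon'\}$ and $b=K(V(\lambda_*)+\varepsilon'')$. Here $\varepsilon''>0$ is smaller than $\varepsilon'$ and than both numbers $V(\lambda_*\pm\varepsilon')-V(\lambda_*)$. By (19), $J\ge b$ on $\partial O$. For large $T$ we have $W(T)\in O$ and $J(W(T))<b$.

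Lemma 2(c) keeps all later $\tilde w_n$ in $O\cap\{J<b\}$. On that set, (19) gives $\|w-\eta_\Lambda(s)\|^2=O(\varepsilon'K)$, while $|\eta_\Lambda-\eta_{\lambda_*}|=O(\varepsilon')$ uniformly. Choose $\varepsilon'$ small and apply Lemma 1. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

Let $F(\lambda)=R(\lambda)/\lambda^2$. For $\lambda\ge1/\alpha$, it equals the ratio in the definition of $\gamma$, so $F(\lambda)\le\gamma$. For $\lambda<1/\alpha$,
$$F(\lambda)=\mathrm E\,H_\lambda(|U|)^2,\qquad H_\lambda(u)=\min\Big\{\frac u\lambda,\frac{(1-\alpha u)_+}{1-\alpha\lambda}\Big\}\in[0,1].$$
Thus $F$ is locally Lipschitz on $(0,1/\alpha)$, and $F(\lambda)\to m$ as $\lambda\to0$. In particular, $\Gamma_\alpha\ge m$.

**Theorem 3(a).** Here $\lambda_*=0$ and $c>m$. Let $h\in\ker A$ and $\xi\in\partial J(s+h)$. Apply (5) with the subgradient at $s$ that equals $\mathrm{sgn}(h_i)$ off $S$. By Lemma 3(a),
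$$\begin{aligned}\langle\xi,h\rangle&\ge\|h_{S^c}\|_1-\|\phi'(s_S)\|\|h\|-\alpha\|h\|^2\\&\ge(\sqrt c-\sqrt m-o(1))\sqrt K\|h\|-\alpha\|h\|^2 .\end{aligned}$$
So the inequality in Lemma 2(a) holds with $b=(\sqrt c-\sqrt m)\sqrt K/3$ and $r=b/\alpha$.

Since $\lambda(t)\to0$, there is $T<T_*$, independent of $N$, with $\sqrt{cK}\lambda(T)<r/2$. By (17) and (18), $\|W(T)-s\|<r$ whp. Lemma 2(a) gives recovery and $W(T+1/\alpha)=s$.

**Theorem 3(b).** If $c<\Gamma_\alpha$, then $\lambda_*>0$ by definition. The claim follows from Theorem 2(a), (17) and $\lambda(t)\ge\lambda_*$.

**Theorem 3(c).** Let $c<m$. Lemma 3(b), applied to $x=s_S-\phi'(s_S)$, gives a vector $h=(-\phi'(s_S),z')\in\ker A$. Every $\xi\in\partial J(s)$ satisfies
$$\langle\xi,h\rangle\le-\|\phi'(s_S)\|^2+\|z'\|_1\le(\sqrt{cm}-m+o(1))K<0 .$$
Hence $P\xi\ne0$, and Lemma 2(b) applies.

Let $\gamma<c<\Gamma_\alpha$. Then $\lambda_*>0$ and $F(\lambda_*)=c$ by (16), which forces $\lambda_*<1/\alpha$. A locally Lipschitz function of one variable maps the set where its derivative is zero or undefined to a null set. So for almost every $c$, $F'(\lambda_*)$ exists and is nonzero. It is negative, because $F<c$ to the right of $\lambda_*$. Theorem 2(b) now applies, and the limiting normalized error is $c\lambda_*^2>0$. ∎

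**Corollary 1.** Since $\eta_\lambda$ vanishes on $[-\lambda,\lambda]$, we have $\Gamma_\alpha\ge\gamma$, and clearly $0<\gamma\le1$. The bound $H_\lambda(u)\le\mathbf 1\{u<1/\alpha\}$ gives the upper estimate. Its second term tends to zero as $\alpha\to\infty$.

For $0<h<1$, the set $\{u:H_\lambda(u)>h\}$ is an interval of length $(1-h)/\alpha$. If the density of $|U|$ is nonincreasing, this interval has probability at most $\mathrm P(1-\alpha|U|>h)$. Integrating against $2h\,dh$ gives $F(\lambda)\le m$ for $\lambda<1/\alpha$. This proves (10). ∎

## References

1. J. Jin, Y. Gu and S. Mei, "A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework," *IEEE J. Sel. Topics Signal Process.* 4(2):409–420, 2010.
2. D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.* 22, 2009.
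3. M. Stojnic, "Various thresholds for $\ell_1$-optimization in compressed sensing," arXiv:0907.3666.
4. V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.* 12, 2012.
5. D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference* 3, 2014.
6. M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Inf. Theory* 61, 2015.
7. D. Donoho, I. Johnstone and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory* 59, 2013.
8. L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?," *IEEE Trans. Inf. Theory* 63, 2017.
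9. K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.
10. X. Wang, Y. Gu and L. Chen, "Proof of convergence and performance analysis for sparse recovery via zero-point attracting projection," *IEEE Trans. Signal Process.* 60, 2012.
11. L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Process.* 62, 2014.
12. P.-L. Loh and M. Wainwright, "Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.* 16, 2015.
13. A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control," *J. Stat. Mech.*, 2021.
14. D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala and L. Zdeborová, "The phase diagram of compressed sensing with $\ell_0$-norm regularization," arXiv:2408.08319.
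15. Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.* 50, 1985.
16. Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Lecture Notes in Math.* 1317, 1988.
17. M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.* 44, 2005.
18. A. Garnaev and E. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Dokl.* 30, 1984.
19. P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.* 10, 2010.
20. G. Wang, K. Donhauser and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," *AISTATS*, 2022.
21. C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.* 38, 2010.
22. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
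23. T. Sun and C.-H. Zhang, "Scaled sparse linear regression," *Biometrika* 99, 2012.
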